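# A first-order barrier for stable discrete adjoints of scalar conservation laws

Claude

*Autonomous unpublished manuscript*

## Abstract

In optimal control of scalar conservation laws, monotone fluxes combined with total variation diminishing Runge–Kutta (TVD-RK) methods yield discrete adjoints that are nonexpansive in the maximum norm. We ask whether another choice of norm extends this property to schemes of higher order, and show that it does not.

We consider one-dimensional conservative schemes with a fixed stencil, a fixed mesh ratio and a Lipschitz numerical flux. They are assumed to be second-order accurate at one state where $f''\neq0$ and the Courant number is not an integer. On all large periodic grids whose size is a multiple of a fixed integer, the adjoint step expands every norm, at suitable states, by a factor $1+\varepsilon$ independent of the grid and the norm. If the numerical flux is smooth, mesh-dependent source terms of size $O(h^{1/2})$ make the adjoint grow faster than any prescribed power of $1/h$.

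For TVD slope limiter schemes no source is needed. The discrete gradient of a fixed tracking functional has unbounded total variation along smooth initial controls converging to a constant. It grows exponentially in $1/h$ for every limiter in Sweby's second-order region other than minmod.

## 1 Introduction

This paper concerns gradients of optimal control problems of the form

$$\min \int_{\mathbb R}G(y(x,T))\,dx\quad\text{subject to}\quad y_t+f(y)_x=w,\quad y(\cdot,0)=u. \tag{1}$$

The control is the initial datum $u$. The source $w$ vanishes except in Section 4, where it is a second control. Gradients are computed from the adjoint equation $p_t+f'(y)p_x=0$. Under a one-sided Lipschitz condition, its reversible solution increases neither the maximum norm nor the total variation backward in time [BJ98, Ulb03].

Hajian, Hintermüller and Ulbrich [HHU17] proved the discrete counterpart for the Lax–Friedrichs and Engquist–Osher fluxes with TVD-RK time stepping, under CFL conditions. Their Theorem 4.4 allows an arbitrary norm or semi-norm: if the Euler steps of the adjoint are nonexpansive, so is the full step. Their spatial discretizations are of first order, however, and they observe that raising the order in time brings no gain.

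The freedom in that theorem suggests a question. *Does some scheme of higher order have a nonexpansive adjoint in a suitably chosen, possibly mesh-dependent, norm?* For linear fluxes the answer is yes, as the Lax–Wendroff scheme in $\ell^2$ shows. For nonlinear fluxes we obtain the following results. The first two concern schemes with fixed stencil and mesh ratio that are second order at a state with $f''\ne0$ and non-integer Courant number.

- **Theorem 3.1.** If the numerical flux is Lipschitz, no such norm exists on large periodic grids whose size is a multiple of a fixed integer. The same holds for semi-norms vanishing only on constants, and also if a growth factor $1+o(1)$ per step is allowed.
- **Theorem 4.1.** If the numerical flux is smooth, even a polynomial bound in $1/h$ fails along trajectories driven by small mesh-dependent sources.
- **Theorem 5.1.** For five-point TVD slope limiter schemes, small mesh-dependent perturbations of the initial control suffice. The total variation of the discrete gradient grows at least like $h^{-1/8}$, and exponentially for the usual limiters other than minmod.

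The first two results share a mechanism. In a moving frame and reversed time, the adjoint of a higher-order scheme resembles

$$p_t=Vp_x+\kappa\,\partial_x^qp,\qquad q\ge3,$$

where the state determines $V$. At a nondegenerate maximum of $p$, the last term can be positive. Away from critical points, $V$ can be chosen to make all of $p$ grow at the same rate. The freedom in $V$ comes from $f''\neq0$. For $q=2$ and $\kappa>0$, the maximum principle prevents the construction.

The closest earlier result is the classical barrier in $\ell^1$. A conservative scheme that is nonexpansive in $\ell^1$ is monotone [CT80], and monotone schemes are of first order apart from trivial cases [HHL76]. For nonlinear fluxes, Theorem 3.1 extends this barrier to every norm. Thomée [Tho65] characterized the constant-coefficient schemes with bounded powers in $\ell^\infty$, and these include schemes of third order. Theorem 4.1 shows that, above first order, this stability does not survive a nonlinear flux with small forcing. The incompatibility of higher derivatives with positivity is itself classical; see [Paw67].

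The convergence theory for adjoints in the presence of shocks in [GU10, SSUM19] concerns monotone schemes. Frenzel and Lang [FL20] proved third-order spatial consistency of an adjoint WENO scheme, to which Theorem 4.1 applies when $f$ is smooth. Difficulties in differentiating limiters are discussed in [TH01, Sch26], and unstable linearizations were observed numerically in [KH17]. Anti-diffusion in linearized entropy-stable schemes is analyzed in [GSH20]. Our use of geometric data in Section 5 is related to the selection of unstable ENO stencils in [RM90, Shu90].

## 2 Numerical methods and adjoint calculus

### 2.1 Conservative schemes

Let $h$ be the mesh size, $k=\lambda h$ the time-step with $\lambda$ fixed, and $n_T=\lfloor T/k\rfloor$. After eliminating inner stages, a full time-step reads $y^{n+1}=H(y^n)$, where

$$H(y)_j=y_j-\lambda\,(F_{j+1/2}-F_{j-1/2}),\qquad F_{j+1/2}=F(y_{j+1-K},\dots,y_{j+K}). \tag{2}$$

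We label the arguments of $F$ by $l=1-K,\dots,K$. The following hypothesis is used in Sections 3 and 4.

**Assumption (A).** For an open interval $I$, the function $F:I^{2K}\to\mathbb R$ is Lipschitz and independent of $h$, and $F(v,\dots,v)=f(v)$ with $f\in C^2(I)$. There is $c\in I$ such that

$$f''(c)\ne0,\qquad \nu:=\lambda f'(c)\notin\mathbb Z,$$

and, as $|v|+s\to0$ with $s\ge0$,

$$F\big((c+v+s(l-\tfrac12))_l\big)=f(c)+f'(c)v-\tfrac12\lambda f'(c)^2s+o(|v|+s). \tag{3}$$

The right-hand side of (3) expands the exact flux for linear data, averaged over one time-step. Thus (3) expresses second-order accuracy, and it is required only for increasing linear data near one state. The interval $I$ can be shrunk around $c$ at will.

**Example 2.1.** Suppose a Lipschitz spatial flux takes the value $f(c)+f'(c)v+o(|v|+s)$ on the data in (3), as second-order MUSCL, ENO and WENO fluxes do. Apply an explicit RK method of order at least two, with weights $b_i$ and nodes $c_i$. By induction, stage $i$ equals the data minus $\nu c_is$, up to $o(|v|+s)$ on any fixed set of cells. Since $\sum b_i=1$ and $\sum b_ic_i=\frac12$, the full step satisfies (3).

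### 2.2 The discrete adjoint

Wherever $F$ is differentiable, the adjoint recursion is $p^n=A(y^n)p^{n+1}$ with $A(y)=H'(y)^\top$. Summation by parts gives

$$(A(y)p)_j=p_j+\lambda\sum_l(\partial_lF)_{j-l+1/2}\,(p_{j-l+1}-p_{j-l}). \tag{4}$$

In particular $A(y)\mathbf 1=\mathbf 1$.

For a vector $a=(a_l)$, let $A_a$ be the operator (4) with $\partial_lF$ replaced by $a_l$. It multiplies the sequence $(e^{jz})_j$ by

$$g_a(z)=1+2\lambda\sinh(z/2)\sum_la_le^{-(l-1/2)z}.$$

Suppose that

$$\sum_la_l=f'(c),\qquad \sum_l(l-\tfrac12)a_l=-\tfrac12\lambda f'(c)^2. \tag{5}$$

Then $g_a(z)=e^{\nu z}+O(z^3)$. The function $g_a$ is $2\pi i$-periodic, whereas $e^{\nu z}$ is not when $\nu\notin\mathbb Z$. Hence there are an integer $q\ge3$ and a real $\kappa\ne0$ with

$$g_a(z)=\exp\big(\nu z+\kappa z^q+O(z^{q+1})\big). \tag{6}$$

The inequality $q\geq3$ enters through the next observation.

**Lemma 2.2.** *Let $q\ge3$ and $\kappa\neq0$, and let the smooth function $\varphi$ have a nondegenerate critical point at $0$. Then $\varphi$ can be modified in an arbitrarily small neighborhood of $0$ so that $\kappa\varphi^{(q)}(0)>0$, without changing $\varphi(0)$, $\varphi''(0)$ or the set of critical points.*

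*Proof.* Add $\beta x^q\zeta(x/r)$, where $\zeta$ is a cutoff supported in $[-1,1]$ and equal to one near $0$. Choose $\beta$ to give the required sign. The derivative of the added term is $O(r^{q-2}|x|)$, while $|\varphi'(x)|\ge\frac12|\varphi''(0)||x|$ near $0$. It suffices to take $r$ small. □

## 3 Stability of the discrete adjoint in an arbitrary norm

In this section the grid is periodic with $N\ge2K$ cells, and $(\tau p)_j=p_{j+1}$. By Rademacher's theorem, $A(y)$ is defined for almost every $y\in I^N$.

**Theorem 3.1.** *Suppose (A) holds. For every sufficiently large integer $P$ there exist $\varepsilon>0$ and $N_0$ with the following property. Let $N\ge N_0$ be a multiple of $P$, and let $|\cdot|$ be any semi-norm on $\mathbb R^N$ that vanishes at most on constant vectors. Then, for all $y$ in a subset of $I^N$ of positive measure, there is $p$ with*

$$|A(y)p|>(1+\varepsilon)|p|.$$

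No regularity of the semi-norm with respect to $N$ is assumed. Taking $P$ to be a power of two covers refinement by bisection. Applying the theorem to dual norms gives a statement about the state scheme.

**Corollary 3.2.** *Under (A), and for the same $N$, the Lipschitz constant of $H$ on $I^N$ exceeds $1+\varepsilon$ in every norm on $\mathbb R^N$.*

### 3.1 Averaged adjoint steps

We call $\mathbb E A(y)$ an *averaged step* if $y$ is a random vector in $I^N$ with a density. An almost everywhere bound on the operator norm of $A(y)$ passes to all averaged steps.

Let $\xi_j$ be independent random variables with a common smooth density supported in $[-1,1]$. Define $F^\rho(z)=\mathbb EF(z+\rho\xi)$. This flux is smooth, it satisfies $|F^\rho-F|\le C\rho$, and its adjoint step at $y$ is the averaged step $\mathbb EA(y+\rho\xi)$.

The first lemma replaces linearization at a constant state, where limiters need not be differentiable.

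**Lemma 3.3.** *Under (A), there is a vector $a$ satisfying (5) with the following property. For every neighborhood $U$ of $a$ and all sufficiently large $N$, some $A_{a'}$ with $a'\in U$ is an averaged step.*

*Proof.* Fix a large integer $M$ and then a small $\sigma>0$. Let $v$ and $s$ be independent and uniform on $[0,\sigma]$. Put

$$y_j=c+v+s\,(j\bmod M)+\sigma^2\xi_j,\qquad 0\le j<N,$$

and apply a uniformly random cyclic shift. The averaged step is $A_{a'}$, where $a'$ is the expected gradient of $F$, averaged over all interfaces. It is bounded in terms of the Lipschitz constant of $F$.

Consider an interface $i+\frac12$ whose stencil meets no jump of the sawtooth, and write $i'=i\bmod M$. By (3), the function $\Phi(v,s)=F^{\sigma^2}((c+v+s(i'+l))_l)$ satisfies

$$\Phi(v,s)=f(c)+f'(c)\big(v+s(i'+\tfrac12)\big)-\tfrac12\lambda f'(c)^2s+o(\sigma)$$

uniformly on $[0,\sigma]^2$, for fixed $M$. The means of $\partial_v\Phi$ and $\partial_s\Phi$ over this square are means of difference quotients with increment $\sigma$. As $\sigma\to0$, they therefore tend to

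$$f'(c)\quad\text{and}\quad f'(c)(i'+\tfrac12)-\tfrac12\lambda f'(c)^2.$$

Since $\partial_v\Phi=\sum_l\partial_lF^{\sigma^2}$ and $\partial_s\Phi=\sum_l(i'+l)\partial_lF^{\sigma^2}$, the expected gradient at this interface satisfies (5) up to $o(1)$.

The remaining interfaces form a fraction $O(1/M+M/N)$ of the total. As $N\to\infty$, the vector $a'$ converges to the average $a(M,\sigma)$ over one sawtooth period. We can choose $\sigma_M$ so that $a(M,\sigma_M)$ satisfies (5) up to $O(1/M)$. Any accumulation point as $M\to\infty$ has the asserted property. □

We also need to pass from approximate to exact eigenvectors. On $\mathbb C^P$ write $\|p\|_2^2=P^{-1}\sum|p_j|^2$. For a $1$-periodic function $\varphi$, let $\varphi_P=(\varphi(j/P))_j$. The next lemma is proved in Appendix A.

**Lemma 3.4.** *Let $\delta>0$ and $B_P=\delta P^2(\tau+\tau^{-1}-2)+E_P$, where*

$$\|E_Pp\|_2\le C\big(\|p\|_2+P\|\tau p-p\|_2\big)$$

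*with $C$ independent of $P$. Suppose $\|B_P\varphi_P-\mu\varphi_P\|_2\to0$ for some $\mu\in\mathbb R$ and some smooth $1$-periodic $\varphi\not\equiv0$. Then $B_P$ has eigenvalues converging to $\mu$.*

### 3.2 Proof of Theorem 3.1

*Step 1: reduction to a fixed grid.* Suppose that $|A(y)p|\le(1+\varepsilon)|p|$ for almost every $y$ and all $p$. The expression

$$\|p\|=\max_i\,\inf_{\gamma\in\mathbb R}|\tau^ip+\gamma\mathbf 1|$$

is a norm on $\mathbb R^N/\mathbb R\mathbf 1$, and $\tau$ is an isometry for it. Since $A(y)\mathbf 1=\mathbf 1$ and $\tau A(y)=A(\tau y)\tau$, every averaged step has operator norm at most $1+\varepsilon$.

All operators used below preserve $P$-periodic vectors. We restrict them to $X_P=\mathbb R^P/\mathbb R\mathbf 1$ and derive a lower bound on $\varepsilon$ that depends only on $P$ and the scheme.

Take $a$ from Lemma 3.3. Suppose first that $|g_a(i\theta)|>1$ for some real $\theta$. For large $P$, the spectral radius of $A_a$ on $X_P$ then exceeds one. It stays bounded away from one for $a'$ near $a$, and Lemma 3.3 gives the lower bound. We may therefore assume

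$$|g_a(i\theta)|\le1\qquad(\theta\in\mathbb R). \tag{7}$$

*Step 2: a growing profile.* For $t>0$, set $n=\lfloor tP^q\rfloor$ and $m=\lfloor n\nu\rfloor$. By (6), the multiplier of $\tau^{-m}A_a^n$ on the mode $e^{2\pi i\omega j/P}$ converges, for each fixed $\omega\in\mathbb Z$, to

$$\exp\big(t\kappa(2\pi i\omega)^q\big).$$

All these multipliers have modulus at most one by (7). Let $\mathcal K_t$ be the operator on $1$-periodic functions with the limiting multipliers. For smooth $\varphi$, dominated convergence of Fourier series shows that $\mathcal K_t\varphi$ is smooth and that, uniformly,

$$\tau^{-m}A_a^n\varphi_P-(\mathcal K_t\varphi)_P\to0\quad(P\to\infty),\qquad \frac{\mathcal K_t\varphi-\varphi}{t}\to\kappa\varphi^{(q)}\quad(t\to0).$$

Apply Lemma 2.2 to $\cos2\pi x$ at $0$, and make the opposite modification at $\frac12$. This gives a function with

$$\varphi(x+\tfrac12)=-\varphi(x),\qquad\varphi(0)=1,\qquad\kappa\varphi^{(q)}(0)>0.$$

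Its only critical points modulo one are $0$ and $\frac12$, and they are nondegenerate. Fix $t>0$ small, and then $\delta>0$ small, so that

$$\mu:=\delta\varphi''(0)+(\mathcal K_t\varphi-\varphi)(0)>0.$$

The function $\mu\varphi-\delta\varphi''-\mathcal K_t\varphi+\varphi$ vanishes at both critical points. Dividing it by $\varphi'$ gives a smooth periodic function $V$ such that

$$\delta\varphi''+V\varphi'+\mathcal K_t\varphi-\varphi=\mu\varphi. \tag{8}$$

*Step 3: realization of the drift.* The function $f^\rho(v)=F^\rho(v,\dots,v)$ tends locally uniformly to $f$, which is not affine near $c$. Hence we can fix a small $\rho$ and a state $c_1$ near $c$ with $(f^\rho)''(c_1)\neq0$. Put $\nu_1=\lambda(f^\rho)'(c_1)$.

For small $\eta>0$, the inverse function theorem gives a smooth periodic function $b$, with values near $c_1$, such that

$$\lambda(f^\rho)'(b)=\nu_1+\eta V.$$

Let $D_P=\mathbb EA(b_P+\rho\xi)$, where $b_P$ is extended periodically to the grid of $N$ cells. Taylor expansion in (4) yields

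$$P(D_P-1)\varphi_P=((\nu_1+\eta V)\varphi')_P+O(1/P).$$

Choose $\sigma\in\{-1,1\}$ with $\sigma|\nu_1|=-\nu_1$, and define

$$
\begin{aligned}
B_P={}&\delta P^2(\tau-1)+\delta P^2(\tau^{-1}-1)+\frac{P|\nu_1|}{\eta}(\tau^\sigma-1)\\
&+\frac P\eta(D_P-1)+(\tau^{-m}A_a^n-1).
\end{aligned} \tag{9}
$$

By (8), $B_P\varphi_P-\mu\varphi_P\to0$ uniformly. Formula (4) and the bound (7) verify the hypothesis on $E_P$ in Lemma 3.4. For all large $P$, the matrix $B_P$ thus has an eigenvalue with real part greater than $\mu/2$.

*Step 4: conclusion.* Fix such a $P$. The eigenvalue inequality persists when $a$ in (9) is replaced by any $a'$ in a small neighborhood $U$ of $a$. Take $N_0$ from Lemma 3.3 for this $U$, and choose $a'\in U$ such that $A_{a'}$ is an averaged step. The resulting matrix annihilates constants, so its eigenvalue $z$ with $\operatorname{Re}z>\mu/2$ is also an eigenvalue on the complexification of $X_P$.

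The matrix has the form $\sum_i\omega_i(T_i-1)$ with $\omega_i\ge0$. Bounding the spectral radius by the operator norm gives

$$\operatorname{Re}z+\sum_i\omega_i\le\sum_i\omega_i\|T_i\|.$$

Shifts are isometries, and $D_P$ and $A_{a'}$ have norm at most $1+\varepsilon$. Therefore

$$\frac\mu2<\frac{P\varepsilon}{\eta}+(1+\varepsilon)^n-1.$$

This fails for small $\varepsilon>0$, independently of $N$ and of the semi-norm. □

## 4 Smooth schemes with a distributed control

Theorem 3.1 tests the adjoint step at arbitrary states. It leaves open whether the adjoint could stay bounded along trajectories. We now work on the grid $\mathbb Z$ and discretize the source in (1) by

$$y^{n+1}=H(y^n)+kw^n. \tag{10}$$

The adjoint recursion is unchanged. For a monotone scheme it satisfies $\|p^n\|_\infty\le\|p^{n_T}\|_\infty$ for all sources, as long as the states remain in the range of monotonicity.

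**Theorem 4.1.** *Suppose (A) holds and $F$ is $C^\infty$ near $(c,\dots,c)$. Fix $T>0$ and $m\in\mathbb N$. For all sufficiently small $h$ there is a solution of (10), with finitely supported sources, such that*

$$\max_n\big(\|y^n-c\|_\infty+|y^n|_{\rm TV}+\|w^n\|_\infty+|w^n|_{\rm TV}\big)\le Ch^{1/2},$$

*and such that, for an end datum $p^{n_T}$ equal to the indicator of one cell,*

$$\max_{0\le n\le n_T}\|p^n\|_\infty\ge h^{-m}.$$

*The constant $C$ is independent of $h$.*

The adjoint has finite support, so the same lower bound holds for its total variation.

*Proof.* By (3), the vector $a=\nabla F(c,\dots,c)$ satisfies (5). Let $q$ and $\kappa$ be given by (6). Using Lemma 2.2, choose a smooth positive function $\varphi$ such that:

- its only critical point is a nondegenerate maximum at $0$;
- $\varphi(0)=1$ and $\kappa\varphi^{(q)}(0)>0$;
- $\varphi(x)=e^{-|x|}$ for $|x|\ge1$.

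Let $\epsilon>0$ be small and $L\in\mathbb N$. For $n\in\mathbb Z$ we use the ansatz

$$y^n_j=c+\epsilon^{q-1}b(x),\qquad \pi^n_j=(1+\epsilon^q\mu)^{-n}\varphi(x),\qquad x=\epsilon(j-\nu n),$$

where $b=\sum_{i=0}^L\epsilon^ib_i$ and $\mu=\sum_{i=0}^L\epsilon^i\mu_i$.

*Step 1: the adjoint residual.* By (4),

$$A(y^n)\pi^{n+1}-\pi^n=(1+\epsilon^q\mu)^{-n-1}\mathcal R(x),$$

where

$$
\begin{aligned}
\mathcal R(x)={}&\varphi(x-\epsilon\nu)-(1+\epsilon^q\mu)\varphi(x)\\
&+\lambda\sum_l\partial_lF\Big(\big(c+\epsilon^{q-1}b(x+\epsilon(l'-l))\big)_{l'}\Big)
\big[\varphi(x+\epsilon(1-l-\nu))-\varphi(x-\epsilon(l+\nu))\big].
\end{aligned}
$$

We expand in $\epsilon$, using (6) and the identity $\sum_{l,l'}\partial_l\partial_{l'}F(c,\dots,c)=f''(c)$. All terms of order below $q$ vanish. The coefficient of $\epsilon^{q+i}$ is

$$\lambda f''(c)\,b_i\varphi'-\mu_i\varphi+S_i. \tag{11}$$

Here $S_0=\kappa\varphi^{(q)}$. For $i\geq1$, the term $S_i$ is a linear combination of derivatives of $\varphi$, with coefficients that are polynomials in $b_0,\dots,b_{i-1}$ and their derivatives.

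We make (11) vanish by setting, recursively,

$$\mu_i=S_i(0),\qquad b_i=\frac{\mu_i\varphi-S_i}{\lambda f''(c)\varphi'}.$$

The numerator vanishes at the only zero of $\varphi'$, which is simple, so $b_i$ is smooth. On each of the half-lines $\pm x\ge1$, induction shows that $S_i$ is a constant multiple of $\varphi$ and that $b_i$ is constant. All derivatives involved are therefore bounded, and Taylor's theorem gives

$$\|\mathcal R\|_\infty\le C\epsilon^{q+L+1}.$$

Moreover, $\mu_0=\kappa\varphi^{(q)}(0)>0$.

*Step 2: the source.* Define $w^n$ by (10). Then $kw^n_j=W(x)$ for a smooth function $W$ that vanishes for $|x|\ge2$ when $\epsilon$ is small.

The linearization of $H$ at $c$ has symbol $g_a(-z)$. By (6), the part of $W$ that is linear in $b$ is $O(\epsilon^{q-1}\epsilon^q)$. The nonlinear remainder of the flux is $\epsilon^{2q-2}$ times a function of $x$ with bounded derivatives. Its difference between neighboring interfaces is thus $O(\epsilon^{2q-1})$. The same estimates hold after differentiation in $x$, and so

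$$\|w^n\|_\infty+|w^n|_{\rm TV}\le C\epsilon^{2q-1}/h.$$

Choose $\epsilon=h^{3/(4q-2)}$. Since $q\ge3$,

$$\epsilon^{2q-1}/h=h^{1/2},\qquad\epsilon^{q-1}\le h^{3/5},\qquad\epsilon^q\ge h^{9/10}.$$

This proves the bounds on the state and the source.

*Step 3: growth.* Let $\Phi_n=A(y^0)\cdots A(y^{n-1})$, with $\Phi_0=1$, and put $\Gamma=\max_{0\le n\le n_T}\|\Phi_n\|_{\infty\to\infty}$. Telescoping gives

$$\pi^0=\Phi_{n_T}\pi^{n_T}-\sum_{n=0}^{n_T-1}\Phi_n\big(A(y^n)\pi^{n+1}-\pi^n\big).$$

Since $\pi^0_0=1$, there is $c_0>0$ such that, for small $h$,

$$1\le\Gamma\big(e^{-c_0h^{-1/10}}+Ch^{-1}\epsilon^{q+L+1}\big).$$

Taking $L$ large yields $\Gamma\ge h^{-m-2}$. Each row of $\Phi_n$ has $O(1/h)$ nonzero entries, so some $\Phi_n$ with $n\le n_T$ has an entry of modulus at least $h^{-m}$.

The trajectory is defined for all integer times. Delaying it by $n_T-n$ steps makes this $\Phi_n$ the adjoint propagator from time $n_T$ to time $n_T-n$. The column containing the large entry determines the end datum. □

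## 5 Slope limiters with an initial control

We return to $w=0$. The result of this section does not use Assumption (A).

### 5.1 Spatial discretization

Let $d_{j+1/2}=y_{j+1}-y_j$, and consider the MUSCL flux

$$\hat f\Big(y_j+\tfrac12\psi(d_{j-1/2},d_{j+1/2}),\;y_{j+1}-\tfrac12\psi(d_{j+3/2},d_{j+1/2})\Big). \tag{12}$$

We make three assumptions.

**(B1)** The consistent two-point flux $\hat f$ is $C^1$ near $(c,c)$. The numbers $\alpha=\partial_1\hat f(c,c)$ and $\beta=-\partial_2\hat f(c,c)$ are nonnegative and not both zero.

**(B2)** The limiter $\psi$ is Lipschitz and positively homogeneous of degree one, with $\psi(1,1)=1$ and $\psi(1,0)=\psi(0,1)=0$. The function $\psi(1,\cdot)$ is piecewise $C^1$ on $(0,\infty)$, with finitely many break points.

**(B3)** Time is discretized by a TVD-RK method [SO88] of order at least two. Its Euler steps have mesh ratios strictly below a number $\lambda_{\rm FE}$ for which the Euler step maps nondecreasing sequences near $c$ to nondecreasing sequences.

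Assumption (B1) covers the Lax–Friedrichs flux, and the Engquist–Osher flux when $f'(c)\neq0$. Assumption (B3) is the usual TVD time-step restriction, taken strictly. The full step has the form (2), with $K$ equal to twice the number of stages. We write

$$\bar\psi(a,b)=\frac{\alpha\psi(a,b)+\beta\psi(b,a)}{\alpha+\beta}.$$

### 5.2 Growth of the discrete gradient

Set $D=KT/\lambda$, and consider the fixed tracking problem

$$J_h(y^0)=\frac h2\sum_j\big(y_j^{n_T}-y_{\rm obs}(jh)\big)^2,\qquad y_{\rm obs}=c-\mathbf 1_{[0,5D)}.$$

At the control $u\equiv c$, the gradient of the continuous problem is a translated indicator function, with total variation two.

**Theorem 5.1.** *Suppose (B1)–(B3) hold. There are controls $u_h$ such that $u_h-c$ is supported in a fixed compact set and tends to zero in $C^\infty$, with the following property. At $y^0_j=u_h(jh)$, the derivatives $p^0_j=h^{-1}\partial J_h/\partial y^0_j$ exist for $|jh|\le2D$. On this range of cells, for some $c_0>0$ and all small $h$,*

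$$|p^0|_{\rm TV}\ge c_0h^{-1/8}.$$

*If in addition*

$$\bar\psi(a,b)>\min(a,b)\quad\text{for some }a,b>0, \tag{13}$$

*then both $|p^0|_{\rm TV}$ and $\|p^0\|_\infty$ are at least $e^{c_0/h}$ on this range.*

Condition (13) holds whenever $\psi$ is differentiable at $(1,1)$, because no differentiable function can touch $\min(a,b)$ from below there. It also holds for every limiter in Sweby's second-order region [Swe84] other than minmod, since these limiters dominate minmod on the positive quadrant. This includes the van Leer, van Albada, Koren, MC and superbee limiters.

*Proof.* Call $r>0$ *regular* if $r\ne1$ and $\psi$ is $C^1$ near both $(1,r)$ and $(r,1)$.

*Step 1: geometric data.* For regular $r$, let

$$u_h(x)=c+\epsilon\,\chi(x)\frac{r^{x/h}}{r-1},$$

where $\chi\in C_c^\infty(\mathbb R)$ equals one on $[-5D,5D]$. Fix $h$ and let $\epsilon\downarrow0$. By homogeneity, the scheme for $(y-c)/\epsilon$ converges to the scheme (12) with $\hat f(a,b)$ replaced by $\alpha a-\beta b$. The convergence is in $C^1$ near geometric data on any finite set of cells.

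An Euler step of the limiting scheme, with mesh ratio $\lambda'$, multiplies the sequence $r^j/(r-1)$ by a number $1+\lambda'\gamma(r)$. Applying (B3) to truncations of this sequence gives $1+\lambda_{\rm FE}\gamma(r)\ge0$. The multiplier is therefore positive for $0\le\lambda'<\lambda_{\rm FE}$, and every RK stage is a positive multiple of the same sequence.

The gradient of $\psi$ is constant along rays. Hence, at all stages and interfaces, the linearized spatial flux has the same coefficients $(a_l(r))_l$. Direct differentiation of (12) gives

$$\sum_la_l(r)=f'(c),\qquad\sum_l(l-\tfrac12)a_l(r)=-\tfrac12Q(r),$$

where

$$Q(r)=(\alpha+\beta)\big[1-(\partial_1+\partial_2)\bar\psi(1,r)\big].$$

The stability polynomial $R$ of the RK method satisfies $R(z)=e^z+O(z^3)$. The limiting adjoint step is thus a convolution with symbol

$$G_r(z)=R\big(g_{a(r)}(z)-1\big)=\exp\big(\nu z+\tfrac12\lambda Q(r)z^2+O(z^3)\big), \tag{14}$$

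where $\nu=\lambda f'(c)$.

The initial values in $|x|\le2D$ influence final values only in $|x|\le3D$. These in turn depend only on initial values in $|x|\le4D$, where the data are geometric. So the stated derivatives exist for small $\epsilon$.

On $|x|\le3D$, the end datum $y^{n_T}-y_{\rm obs}$ tends to a unit step. The differences of $p^0$ therefore converge to the convolution kernel of $G_r^{n_T}$, whose support lies within the range considered. Let $\Lambda(r,n)$ be the $\ell^1$ norm of the kernel of $G_r^n$. For each $h$ and $r$, every sufficiently small $\epsilon$ gives

$$|p^0|_{\rm TV}\ge\tfrac12\Lambda(r,n_T).$$

We can choose $\epsilon$ so small that also $u_h-c\to0$ in $C^\infty$. It remains to choose $r$.

*Step 2: exponential growth.* Suppose (13) holds at $(a,b)$. Then $a\neq b$, and along the segment

$$(a-s,b-s),\qquad0\le s\le\min(a,b),$$

the function $\bar\psi$ falls to zero from a value greater than $\min(a,b)$. Hence $(\partial_1+\partial_2)\bar\psi>1$ at a point with regular ratio $r$. For this ratio, $Q(r)<0$.

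By (14), $|G_r(i\theta)|>1$ for some small real $\theta$. Since $\Lambda(r,n)\ge|G_r(i\theta)|^n$, the total variation grows exponentially. The range has $O(1/h)$ cells, so the maximum norm does too.

*Step 3: the remaining limiters.* If (13) fails, $\psi$ is not differentiable at $(1,1)$. Thus the limits

$$\omega_\pm=\lim_{r\to1\pm}\partial_2\psi(1,r)$$

are different. By Euler's identity, $\partial_1\psi(1,r)\to1-\omega_\pm$. Consequently $Q(r)\to0$, and $G_r$ has one-sided limits $G_\pm(z)=e^{\nu z}+O(z^3)$.

Applied to a sequence with differences $e_{j+1/2}$, the two limiting linearized fluxes differ by

$$\tfrac12(\omega_+-\omega_-)\big[\alpha(e_{j+1/2}-e_{j-1/2})+\beta(e_{j+3/2}-e_{j+1/2})\big].$$

It follows that

$$G_+(z)-G_-(z)=\tfrac12\lambda(\alpha+\beta)(\omega_+-\omega_-)z^3+O(z^4).$$

At least one of the two symbols, say $G$, therefore has the form (6) with $q=3$.

The kernel of $G^n$ has $\ell^1$ norm at least $c_1n^{1/8}$ for some $c_1>0$. This is classical [Tho65, BTW75], and we recall the argument. For a nonzero $\zeta\ge0$ in $C_c^\infty((1,2))$, put

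$$v_j=\int\zeta(n^{1/4}\theta)\,G(i\theta)^{-n}e^{ij\theta}\,d\theta.$$

The second derivative of the phase has size $n^{3/4}$. The amplitude and its variation are bounded, since $\log|G(i\theta)|=O(\theta^4)$. Van der Corput's lemma gives $\|v\|_\infty\le Cn^{-3/8}$. After $n$ steps with symbol $G$, the value at $j=0$ is $n^{-1/4}\int\zeta$, which proves the bound.

Finally, choose a regular $r=r_h$ on the appropriate side of $1$, so close to $1$ that $\Lambda(r_h,n_T)\ge\frac12c_1n_T^{1/8}$. □

**Example 5.2.** For van Leer's limiter, $\psi(a,b)=2ab/(a+b)$ on the positive quadrant, and

$$Q(r)=-(\alpha+\beta)\Big(\frac{r-1}{r+1}\Big)^2.$$

The linearization is anti-diffusive at every geometric profile with $r\ne1$, however small its amplitude.

## 6 Conclusion

For nonlinear fluxes, nonexpansiveness of the discrete adjoint is a first-order property. Under Assumption (A), no choice of norm restores it on the periodic grids of Theorem 3.1. For smooth numerical fluxes with a distributed control, polynomial stability fails as well. For slope limiters, a TVD state is compatible with an exponentially large gradient using initial controls alone.

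These are statements about uniform stability. The controls in Theorems 4.1 and 5.1 depend on the mesh, and we do not claim divergence at every fixed control.

Two questions remain open. We do not know whether a smooth scheme of higher order can have a uniformly bounded adjoint when only initial controls are allowed. We also do not know whether the lower bound $h^{-1/8}$ for minmod can be replaced by an exponential one for every TVD-RK method.

## A Proof of Lemma 3.4

*Proof.* For $\Lambda>\max(\mu,0)$, put

$$S_P=\big(\Lambda-\delta P^2(\tau+\tau^{-1}-2)\big)^{-1/2}.$$

Fourier transformation gives $\|S_P\|\le\Lambda^{-1/2}$ and $\|P(\tau-1)S_P\|\le\delta^{-1/2}$. Fix $\Lambda$ so large that $\|S_PE_PS_P\|\le\frac12$ for all $P$. Then

$$R_P:=(\Lambda-B_P)^{-1}=S_PZ_PS_P,\qquad Z_P=(1-S_PE_PS_P)^{-1},\qquad\|Z_P\|\le2.$$

Identify $\mathbb C^P$ isometrically with the trigonometric polynomials in $L^2(\mathbb R/\mathbb Z)$ whose frequencies $\omega$ lie in $(-P/2,P/2]$. Extend $S_P$, $Z_P$ and $R_P$ by zero. The multipliers of $S_P$ converge pointwise and are bounded by $(\Lambda+16\delta\omega^2)^{-1/2}$. Hence $S_P$ converges in operator norm to a compact operator.

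Every subsequence has a further subsequence along which $Z_P$ converges in the weak operator topology. Along it, $R_P$ converges in norm to a compact operator $R_\infty$. Since $\varphi_P\to\varphi$ in $L^2$, the hypothesis implies

$$R_\infty\varphi=(\Lambda-\mu)^{-1}\varphi.$$

A nonzero eigenvalue of a compact operator is isolated and has finite multiplicity. It is therefore a limit of eigenvalues of any norm-convergent approximation [Kat76, Chapter IV, §3.5]. Thus $B_P$ has eigenvalues tending to $\mu$ along this subsequence. As the first subsequence was arbitrary, the lemma follows. □

## References

[BJ98] F. Bouchut and F. James. One-dimensional transport equations with discontinuous coefficients. *Nonlinear Anal.*, 32:891–933, 1998.

[BTW75] P. Brenner, V. Thomée, and L. B. Wahlbin. *Besov Spaces and Applications to Difference Methods for Initial Value Problems*. Lecture Notes in Mathematics 434. Springer, 1975.

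[CT80] M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.*, 78:385–390, 1980.

[FL20] D. Frenzel and J. Lang. A third-order weighted essentially non-oscillatory scheme in optimal control problems governed by nonlinear hyperbolic conservation laws. arXiv:2009.12392, 2020.

[GSH20] G. J. Gassner, M. Svärd, and F. J. Hindenlang. Stability issues of entropy-stable and/or split-form high-order schemes. arXiv:2007.09026, 2020.

[GU10] M. Giles and S. Ulbrich. Convergence of linearized and adjoint approximations for discontinuous solutions of conservation laws, Parts 1 and 2. *SIAM J. Numer. Anal.*, 48:882–921, 2010.

[HHL76] A. Harten, J. M. Hyman, and P. D. Lax. On finite-difference approximations and entropy conditions for shocks. *Comm. Pure Appl. Math.*, 29:297–322, 1976.

[HHU17] S. Hajian, M. Hintermüller, and S. Ulbrich. Total variation diminishing schemes in optimal control of scalar conservation laws. WIAS Preprint 2383, 2017.

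[Kat76] T. Kato. *Perturbation Theory for Linear Operators*. Springer, second edition, 1976.

[KH17] J. Kent and D. Holdaway. An idealised test case for assessing the linearization of tracer transport schemes in NWP models. *Q. J. R. Meteorol. Soc.*, 143, 2017.

[Paw67] R. F. Pawula. Approximation of the linear Boltzmann equation by the Fokker–Planck equation. *Phys. Rev.*, 162:186–188, 1967.

[RM90] A. M. Rogerson and E. Meiburg. A numerical study of the convergence properties of ENO schemes. *J. Sci. Comput.*, 5:151–167, 1990.

[Sch26] F. Schäfer. Information geometric regularization for computing sensitivities of flows with shocks. arXiv:2608.09759, 2026.

[Shu90] C.-W. Shu. Numerical experiments on the accuracy of ENO and modified ENO schemes. *J. Sci. Comput.*, 5:127–149, 1990.

[SO88] C.-W. Shu and S. Osher. Efficient implementation of essentially non-oscillatory shock-capturing schemes. *J. Comput. Phys.*, 77:439–471, 1988.

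[SSUM19] P. Schäfer Aguilar, J. M. Schmitt, S. Ulbrich, and M. Moos. On the numerical discretization of optimal control problems for conservation laws. *Control Cybernet.*, 48(2), 2019.

[Swe84] P. K. Sweby. High resolution schemes using flux limiters for hyperbolic conservation laws. *SIAM J. Numer. Anal.*, 21:995–1011, 1984.

[TH01] J. Thuburn and T. W. N. Haine. Adjoints of nonoscillatory advection schemes. *J. Comput. Phys.*, 171:616–631, 2001.

[Tho65] V. Thomée. Stability of difference schemes in the maximum-norm. *J. Differential Equations*, 1:273–292, 1965.

[Ulb03] S. Ulbrich. Adjoint-based derivative computations for the optimal control of discontinuous solutions of hyperbolic conservation laws. *Systems Control Lett.*, 48:313–328, 2003.
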